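# The Complexity of Composing Probability Measures: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-dimensional probability measures can be composed by the right operator ▷, which gives a Bayesian network, or by the left operator ◁, which performs steps of iterative proportional fitting. Jiroušek (1997) observed that the second operator is computationally much worse than the first. We determine how much worse.

Fix any strictly positive rational measure $T$, of any dimension and over any finite alphabet, and compose only copies of $T$. If $T$ is a product measure, inference is trivial. For **every** other $T$, estimating a three-dimensional marginal to within a small *constant additive* error takes randomized polynomial time for right composition, is $\mathrm P^{\#\mathrm P}$-complete for left composition, and is PSPACE-complete when brackets are allowed. A crude approximation of a left composition is thus as hard as exact counting. This happens already in the first sweep of iterative proportional fitting, with consistent $2\times2$ marginals arbitrarily close to uniform.

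## 1 NOTATION

All variables take values in a finite set $D$. A *measure on* a set $K$ of variables is a probability measure on $D^K$. We write $Q^{(K)}$ for a marginal and $\|\cdot\|$ for the $\ell_1$ norm. For $P$ on $J$ and $Q$ on $K$, the operators of composition (Jiroušek 1997) are

$$P\triangleright Q=\frac{PQ}{Q^{(J\cap K)}},\qquad P\triangleleft Q=\frac{PQ}{P^{(J\cap K)}}=Q\triangleright P .$$

Here $P\triangleleft Q$ is defined if $Q^{(J\cap K)}$ vanishes wherever $P^{(J\cap K)}$ does, and $0/0=0$. In the absence of brackets, expressions are evaluated from left to right. A sequence is *perfect* if the left and right compositions of each initial segment agree.

For $K\subseteq J$, the measure $P\triangleleft Q$ keeps the conditional of $P$ given $K$ and replaces its marginal by $Q$. This is Jeffrey's rule, and we call it an *update by $Q$*. A variable of $K\setminus J$ can first be added to $P$, independent and uniform, without affecting the result. Hence $P_1\triangleleft\dots\triangleleft P_n$ is the outcome of $n$ steps of iterative proportional fitting (Deming, Stephan 1940) started from the uniform measure.

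By Lemma 2 of (Jiroušek 1997), if $M\supseteq J\cap K$ then

$$(P\triangleleft Q)^{(M)}=P^{(J\cap M)}\triangleleft Q^{(K\cap M)}. \tag{1}$$

We use this without comment to sum out variables that will not occur again.

Throughout, $T$ is a fixed strictly positive measure on $D^k$ with rational values, and $\tau=\min T$. Implied constants depend only on $T$. A *copy* $T(v_1,\dots,v_k)$ places $T$ on $k$ distinct variables. An *expression* is built from copies by the two operators and brackets, as in (Malvestuto 2014). Since $P\triangleright Q\ge PQ$, an expression with $n$ copies is everywhere at least $\tau^n$.

Fix $0<\delta<\frac12$. A *query* to an expression $Q$ consists of variables $r,s,t$, values $x,y$ and a set $A\subseteq D$. We are promised that $Q(s=x,t=y)\ge\tau/2$ and that

$$Q(r\in A\mid s=x,t=y)\ \text{ is either }\ \ge1-\delta\ \text{ or }\ \le\delta .$$

The task is to decide which. The conditioning event has constant probability, so a constant additive approximation of the marginal on $\{r,s,t\}$ answers the query. The problem is called RIGHT$(T)$ for expressions $P_1\triangleright\dots\triangleright P_n$, LEFT$(T)$ for $P_1\triangleleft\dots\triangleleft P_n$, and BRACKET$(T)$ for arbitrary expressions.

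Hardness refers to polynomial-time many-one reductions. The class $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ is polynomial time with an oracle for exact counting. It contains the polynomial hierarchy (Toda 1991).

**Example**

Let $D=\{-1,1\}$ and $T_\rho(x,y)=(1+\rho xy)/4$ with $0<\rho<1$.

Table 1: The measure $T_{0.04}$

| | $x=-1$ | $x=1$ |
|---|---|---|
| $y=-1$ | 0.26 | 0.24 |
| $y=1$ | 0.24 | 0.26 |

Toss a hidden fair sign, and let each variable agree with it independently with probability $(1+\sqrt\rho)/2$. Every pair then has the marginal $T_\rho$. So any copies of $T_\rho$ are marginals of one strictly positive measure. Nevertheless LEFT$(T_\rho)$ will turn out to be $\mathrm P^{\#\mathrm P}$-complete. ◇

## 2 BASIC PROPERTIES

We shall often compare an actual sequence of updates with an ideal one.

**Lemma 1.** Let $K\subseteq L$, let $Q,Q'$ be nonnegative functions on $D^L$, and let $R,R'$ be measures on $K$. If $Q\triangleleft R$ is defined and $R'\le\Lambda Q'^{(K)}$, then

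$$\|Q\triangleleft R-Q'\triangleleft R'\|\le\|R-R'\|+2\Lambda\|Q-Q'\|.$$

*Proof.*
For $y\in D^K$, let $q_y,q'_y$ be the masses of the fibre over $y$. Let $Q_y,Q'_y$ be the normalized restrictions to it, chosen arbitrarily when the mass is zero. Then

$$q'_y\|Q_y-Q'_y\|\le|q'_y-q_y|+\|q_yQ_y-q'_yQ'_y\|\le2\|q_yQ_y-q'_yQ'_y\|.$$

The left side of the assertion is at most $\|R-R'\|+\sum_yR'(y)\|Q_y-Q'_y\|$, and $R'(y)\le\Lambda q'_y$. □

We call $\Lambda$ the *gain* of the ideal update $Q'\triangleleft R'$.

**Lemma 2.** Let $Q$ be a strictly positive measure on $L\supseteq K$. Let $G_1,\dots,G_n$ be strictly positive measures that involve no variable of $L\setminus K$. If $G_1$ involves all of $K$, then

$$(Q\triangleleft G_1\triangleleft\dots\triangleleft G_n)^{(L)}=Q\triangleleft(G_1\triangleleft\dots\triangleleft G_n)^{(K)}.$$

*Proof.*
By induction on $i$, we have $Q\triangleleft G_1\triangleleft\dots\triangleleft G_i=(Q/Q^{(K)})\cdot(G_1\triangleleft\dots\triangleleft G_i)$. The first factor sums to one in each of the marginals by which we divide. □

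A *gadget* is a sequence of copies on a set $K$ and on private variables, which are new at each use. It *realizes* a measure $R$ on $K$ if appending it to any strictly positive $Q$, and summing out the private variables, gives exactly $Q\triangleleft R$.

By Lemma 2, the marginals of $T$ are realizable. So is the marginal on $K$ of any left composition of realizable measures that begins with a measure on $K$; the lengths of the gadgets add up. A measure on two variables realized by $n$ copies is everywhere at least $2^{-O(n)}$.

The upper bounds are simple.

**Theorem 1.**

1. LEFT$(T)$ is in $\mathrm P^{\#\mathrm P}$.
2. BRACKET$(T)$ is in PSPACE.
3. For a bracket-free expression with $n$ copies and $j$ operators $\triangleleft$, a query can be answered in randomized time $2^{O(j)}\mathrm{poly}(n)$. In particular, RIGHT$(T)$ takes randomized polynomial time.

*Proof.*
For positive functions put $d(P,P')=\max|\log(P/P')|$. Marginalization does not increase $d$, so

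$$d(P\triangleleft R,P'\triangleleft R')\le2d(P,P')+d(R,R'). \tag{2}$$

**(1)** Keep an approximation $\tilde Q_i$ of $P_1\triangleleft\dots\triangleleft P_i$ as a product of $i$ rational factors, each in $k$ variables. The next factor is $P_{i+1}$ divided by a marginal of $\tilde Q_i$, which a #P oracle computes. Round this factor with $d$-error at most $2^{-m}$. By (2) the accumulated error is at most $2^{n-m}$. For $m>n$ the marginals lie between $\Omega(\tau^n)$ and $O(1)$, so $O(m)$ bits per entry suffice.

**(2)** Evaluate the expression at a point recursively, computing marginals by enumeration. Round the value of each subexpression with $d$-error at most $2^{-m}$. The depth is less than $n$ and the accumulated error is at most $3^n2^{-m}$. Each level needs polynomial space.

**(3)** If $S$ is the set of variables common to $Q$ and $P$, then $Q\triangleleft P=(Q\triangleleft P^{(S)})\triangleright P$. If $R$ involves only variables of $Q$, then $(Q\triangleleft R)\triangleright P=(Q\triangleright P)\triangleleft R$. Hence the expression equals $B\triangleleft R_1\triangleleft\dots\triangleleft R_j$, where $B$ is the right composition of all its copies and the $R_i$ are marginals of copies.

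Let $M$ consist of $r,s,t$ and the variables of the $R_i$. Then $|M|\le kj+3$, and by (1) only $B^{(M)}$ matters. The measure $B$ can be sampled copy by copy, which also shows that $B^{(M)}\ge\tau^{|M|}$. By Chernoff's bound, $2^{O(j)}$ samples estimate $B^{(M)}$ with $d$-error a small constant times $2^{-j}$. Now apply (2). □

## 3 ITERATIONS OF A SINGLE MEASURE

In this section $T$ is not the product of its one-dimensional marginals. We show that its copies can operate on encoded bits, in a way that does not depend on $T$.

**Lemma 3.** Some non-product measure $S$ on two variables is realizable.

*Proof.*
This is clear unless all two-dimensional marginals of $T$ are products. In that case choose a coordinate that is not independent of the block $w$ of the remaining ones, and let $\pi$ be its marginal. Update $(u,v)$ by any two-dimensional marginal of $T$, and then by $\pi(u)$ and $\pi(v)$. This gives $\pi\times\pi$.

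Next update by $T(u,w)$ and $T(v,w)$, with $w$ private and with $u$ or $v$ in the chosen coordinate. We obtain

$$S(x,y)=\sum_wT(w)\,T(x\mid w)\,T(y\mid w).$$

Both marginals of $S$ are $\pi$. For some $x$ the function $T(x\mid w)$ is not constant in $w$, and then $S(x,x)>\pi(x)^2$. □

Let $\alpha,\beta$ be the first and second marginals of $S$. Call two values *twins* if both their rows and their columns in $S$ are proportional. Denoting twin classes by bars, we have

$$S(x,y)=\bar S(\bar x,\bar y)\,\alpha(x\mid\bar x)\,\beta(y\mid\bar y),$$

where $\bar S$ is strictly positive, is not a product, and has no twins. By induction, every expression in copies of $S$ has the form

$$\bar Q\big((\bar x_v)_v\big)\prod_v\gamma_v(x_v\mid\bar x_v),\qquad\gamma_v\in\{\alpha,\beta\}, \tag{3}$$

where $\bar Q$ is the same expression in $\bar S$. For the rest of the section we therefore assume that $S$ has no twins, and we build gadgets from copies of $S$.

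Let $\Delta$ be the measure on $D^2$ with $\Delta(x,x)=\alpha(x)$. An update by $\Delta$ forces two variables to be equal. To approximate it we use two classical results.

* Alternate updates of a strictly positive matrix $S$ by two strictly positive marginals converge to a matrix $f(x)S(x,y)g(y)$ with these marginals, where $f,g>0$ (Sinkhorn 1967).
* Suppose finitely many measures are marginals of a common measure. Then cyclic updates by them of a strictly positive $Q_0$ converge to the measure with these marginals whose relative entropy to $Q_0$ is least (Csiszár 1975, Theorem 3.2).

**Lemma 4.** For every $m$, a gadget of length $O(m)$ realizes a measure $\Delta_m$ with $\|\Delta_m-\Delta\|\le2^{-m}$. The gadget, and the entries of $\Delta_m$ to any fixed relative accuracy, can be computed in time polynomial in $m$.

*Proof.*
We first show that $\Delta$ is a limit of realizable measures, and then obtain the rate.

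**(a)** Let $\mathcal R$ be the closure of the set of realizable measures on two variables. By continuity, a gadget assembled from strictly positive members of $\mathcal R$ yields a member of $\mathcal R$. By Sinkhorn's theorem, $\mathcal R$ contains a strictly positive $S_1$ without twins whose marginals both equal $\alpha$.

Start from $S(u,v)$, with independent uniform private variables $b_i,c_i$ for $i\le N$. Update cyclically by

$$S_1(u,b_i),\quad S_1(v,b_i),\quad S_1(c_i,u),\quad S_1(c_i,v)\qquad(i\le N).$$

These are marginals of a measure $P^*$ in which $u=v$ and all $b_i,c_i$ are conditionally independent given $u$. Let $Q_N$ be the limit given by Csiszár's theorem. Its marginal on $(u,v)$ belongs to $\mathcal R$.

Write $H$ for entropy. The numbers $h=H(b_i\mid u)=H(b_i\mid v)$ and $h'=H(c_i\mid u)=H(c_i\mid v)$ are determined by $S_1$. The logarithm of the starting measure varies by $O(1)$, so the minimality of $Q_N$ gives

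$$H(Q_N)\ge H(P^*)-O(1)\ge N(h+h')-O(1).$$

On the other hand,

$$H(Q_N)\le2\log|D|+\sum_i\big(H(b_i\mid u,v)+H(c_i\mid u,v)\big),$$

with $H(b_i\mid u,v)\le h$ and $H(c_i\mid u,v)\le h'$. Hence for some $i$ both of the last inequalities are tight up to $O(1/N)$.

Take a limit point, as $N\to\infty$, of the corresponding marginals on $(u,v,b_i,c_i)$. In it, $b$ is conditionally independent of $v$ given $u$, and of $u$ given $v$. So if $(u,v)=(x,y)$ has positive probability, then rows $x$ and $y$ of $S_1$ are proportional. The same argument with $c$ applies to columns, and thus $x=y$. Since $u$ has the marginal $\alpha$, we get $\Delta\in\mathcal R$.

**(b)** Choose a realizable $R$ with $\|R-\Delta\|\le\gamma$ whose first marginal is $\alpha$. The latter can be arranged by a final update by $\alpha$. Below, $o(1)$ tends to zero with $\gamma$, uniformly in $i$ and $N$. Consider the sequence

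$$R(u,v);\qquad R(u,w_i),\,R(w_i,b_i)\ \ (i=1,\dots,N);\qquad R(u,v);\qquad R(v,b_1),\dots,R(v,b_N).$$

From its introduction until its update in the last group, $b_i$ is conditionally independent of $v$ given $u$. Its conditional $M(x,z)$ is proportional, as a function of $z$, to $\sum_wR(x,w)R(w,z)/\beta_R(w)$, where $\beta_R$ is the second marginal of $R$. The normalizing sum is $\alpha(x)(1+o(1))$. Keeping only the terms in which $w$ is an endpoint, we get

$$M(y,y)=1-o(1),\qquad M(y,z)\ge(2-o(1))\frac{R(y,z)}{\alpha(y)}\quad(z\ne y).$$

Let $E_i$ be the marginal on $(u,v)$ after $i$ updates of the last group. Then $E_0=R$ and

$$E_i(x,y)=E_{i-1}(x,y)\sum_z\frac{M(x,z)\,R(y,z)}{\sum_{x'}E_{i-1}(x',y)\,M(x',z)}. \tag{4}$$

Suppose that $E_{i-1}(y,y)\ge\alpha(y)-\gamma$ for all $y$, as holds for $E_0$. Let $x\neq y$, and keep only $x'=y$ in the denominator. The term $z=y$ is $o(1)$, because $M(x,y)=o(1)$. The other terms sum to at most $\frac12+o(1)$.

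So, for a small fixed $\gamma$, every off-diagonal entry is multiplied by at most $2/3$. The second marginal of $E_i$ is $\alpha$, so the supposition persists, and $\|E_N-\Delta\|\le2(2/3)^N$.

Finally, (4) uses a bounded number of additions, multiplications and divisions of positive numbers. Relative errors therefore grow by a bounded factor per step, and $O(N)$-bit arithmetic suffices. □

Bits will be stored in the rare event that two reference variables differ. Let $m$ be large. Call a measure $E$ on $D^2$ *thin* if it is realized by a gadget of length $O(m)$ and

$$\varepsilon:=\sum_{x\ne y}E(x,y)=O(2^{-m}),\qquad E(x,x)=\alpha(x)+O(\varepsilon).$$

All entries of $E$, and hence $\varepsilon$, are at least $2^{-O(m)}$.

Let $P$ be a measure on a set of bits that includes the constants $s=0$ and $t=1$. Let $P^{xy}$ be its image under $0\mapsto x$, $1\mapsto y$, and put

$$[P]=\sum_{x,y}E(x,y)\,P^{xy}.$$

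The event $\{s=x,t=y\}$ is called the *sector* $(x,y)$. In a diagonal sector, $[P]$ is concentrated on a constant configuration. An expression *represents $P$ with error $\eta$* if its marginal $Q$ on the variables named by the bits satisfies

$$Q^{(\{s,t\})}=E,\qquad\|Q-[P]\|=\sum_{x,y}E(x,y)\,\big\|Q(\cdot\mid x,y)-P^{xy}\big\|\le\eta\varepsilon. \tag{5}$$

The off-diagonal entries of $E$ may have very different orders of magnitude. Definition (5) asks for accuracy only in the sectors that carry an appreciable part of $\varepsilon$.

**Lemma 5.** Let $E$ be thin.

1. $E(s,v)\triangleleft E(v,t)\triangleleft E(s,t)$ represents a fair bit $v$ with error $O(\varepsilon)$.
2. Let $Q,Q'$ have disjoint variables and represent $P,P'$ with errors $\eta,\eta'$, using the constants $s,t$ and $s',t'$ respectively. For a suitable $m'=O(m)$,
$$(QQ')\triangleleft\Delta_{m'}(s,s')\triangleleft\Delta_{m'}(t,t')\triangleleft E(s,t)$$
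represents the independent product of $P$ and $P'$ with error $\eta+\eta'+\varepsilon$.

*Proof.*
**(1)** Let $C=E(s,v)\triangleleft E(v,t)$, with its arguments in the order $s,v,t$. For $x\ne y$, both $C(x,x,y)$ and $C(x,y,y)$ equal $E(x,y)(1+O(\varepsilon))$. The configurations with $v\notin\{s,t\}$ have total mass $O(\varepsilon^2)$.

Form $C'$ by setting the former entries to $E(x,y)$ and the latter to zero. Then $\|C-C'\|=O(\varepsilon^2)$, and $C'\triangleleft E(s,t)$ is exactly the code of a fair bit. The gain is $O(1)$, so Lemma 1 applies.

**(2)** First use $\Delta$ in place of $\Delta_{m'}$. The updates then force $s=s'$ and $t=t'$, and they multiply only by functions of these four variables. The result is therefore

$$E(x,y)\,Q(\cdot\mid x,y)\,Q'(\cdot\mid x,y),$$

which has error at most $\eta+\eta'$ by (5). Each event $\{s=s'=x,\ t=t'=y\}$ has probability at least $2^{-O(m)}$ throughout, so the three gains are $2^{O(m)}$. By Lemma 1, using $\Delta_{m'}$ changes the result by at most $2^{O(m)-m'}$. This is at most $\varepsilon^2$ for a suitable $m'=O(m)$. □

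If $Q'$ is a left composition, the product $QQ'$ is obtained by appending its sequence to $Q$. No brackets are needed.

**Lemma 6.** There is a thin $E$ with $\|E-E^\top\|=O(\varepsilon^2)$, where $E^\top(x,y)=E(y,x)$. Its gadget, and a pair $x\ne y$ with $E(x,y)=\Omega(\varepsilon)$, can be found in time polynomial in $m$.

*Proof.*
We first obtain symmetry up to a constant factor. The marginal $F$ of $\Delta_m(c,s')\triangleleft\Delta_m(c,t')$ on $(s',t')$ is symmetric. It is within $O(2^{-m})$ of $\Delta$, and its entries are at least $2^{-O(m)}$. In

$$\big(S(s,t)\,F(s',t')\big)\triangleleft\Delta(s,s')\triangleleft\Delta(t,t'),$$

both updates multiply the surviving configurations by factors $\Theta(1)$. So the marginal on $(s,t)$ is $\Theta(F)$ entry by entry, and its second marginal is $\alpha$.

Replace $\Delta$ by $\Delta_{m'}$, with $m'=O(m)$ so large that the change is less than half the smallest entry. This realizes a thin measure $R=\Theta(F)$. In particular, $R(x,y)=\Theta(R(y,x))$. Let $\varepsilon_R$ be its off-diagonal mass.

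Now start with $R(s,t)$, and adjoin a fair bit $v$ by Lemma 5, applied to $R$. Then update by $R(s,v)$ and by $R(t,v)$. Let $E$ be the resulting marginal on $(s,t)$.

Apply the last two updates to the exact code of a fair bit, and consider a sector $(x,y)$ with $x\ne y$. The first update gives the mass $R(x,y)$ to the configuration with $v=y$. The second gives the mass $R(y,x)$ to the configuration with $v=x$. All other factors are $1+O(\varepsilon_R)$. Both gains are $O(1)$, because $R(y,x)=O(R(x,y))$. By Lemma 1,

$$E(x,y)=R(x,y)+R(y,x)+O(\varepsilon_R^2)\quad(x\ne y),\qquad E(x,x)=\alpha(x)+O(\varepsilon_R).$$

Thus $E$ has the required properties. For $(x,y)$ take any off-diagonal entry of $F$ that is at least half the largest one. It can be found by Lemma 4. □

We need two more operations on bits. To *repel* bits $a,b$, which may be constants, is to multiply $P$ by 2 where $a\ne b$ and renormalize. To *balance* a set $K$ of nonconstant bits is to replace $P$ by $P\triangleleft U_K$, where $U_K$ is uniform on $\{0,1\}^K$.

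**Lemma 7.** Let $E$ be as in Lemma 6. Let $Q$ represent $P$ with error $\eta$, and let every configuration of the nonconstant bits have $P$-probability at least $\theta>0$.

1. Appending $O(m)$ updates represents a repulsion with error $O(\eta+\varepsilon)$.
2. Appending $O(m)$ updates represents the balancing of one bit with error $O((\eta+\varepsilon)/\theta^2)$.
3. Appending one bracketed left composition of length $O(m|K|)$ represents the balancing of $K$ with error $O(\eta/\theta+|K|\varepsilon)$.

*Proof.*
We compute an ideal sequence started from the exact code, and then apply Lemma 1 at each step.

In the ideal sequences of parts 1 and 2, the constant configuration $x$ always has mass $\alpha(x)+O(\varepsilon)$, and the nonconstant configurations have total mass $O(\varepsilon)$. Each update therefore multiplies by $1+O(\varepsilon)$ wherever its two variables agree. Each sequence ends with $E(s,t)$. So an error $O(\varepsilon)$ in the conditionals of the off-diagonal sectors contributes $O(\varepsilon)$ to the error in (5).

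**(1)** On new variables, with constants $s',t'$, represent two independent fair bits $a',b'$ by Lemma 5. Update by $E(a',b')$ and then by $E(s',t')$.

In the ideal sequence, replace the first of these measures by $(E+E^\top)/2$, at a cost of $O(\varepsilon^2)$. For $x\ne y$, the event $\{a'=x,b'=y\}$ meets the sectors $(x,y)$ and $(y,x)$. Its mass is $(E(x,y)+E(y,x))/4$, so the update multiplies it by exactly 2. Both gains are $O(1)$. We have thus represented, with error $O(\varepsilon)$, the measure

$$(00,01,10,11)\mapsto\tfrac16(1,2,2,1).$$

Adjoin it to $Q$ by Lemma 5. Then update by $\Delta_{m'}(a,a')$, $\Delta_{m'}(b,b')$ and $E(s,t)$, where $2^{-m'}\le\varepsilon^2$. In the ideal sequence use $\Delta$. Up to factors $1+O(\varepsilon)$, this conditions every off-diagonal sector on $\{a=a',b=b'\}$. That event has probability at least $1/6$, so the gains are $O(1)$. Summing out $a',b'$ leaves the repulsion.

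**(2)** To balance $v$, update by $E(s,v)$, $E(v,t)$ and $E(s,t)$. Consider a sector $(x,y)$ with $x\neq y$ in the ideal sequence. Its part with $v=y$ is the whole event $\{s=x,v=y\}$, and the first update gives it the mass $E(x,y)$. Its part with $v=x$ is the whole event $\{v=x,t=y\}$, and the second update gives it the same mass.

Within the sector, $v$ is now fair up to $O(\varepsilon)$, and the conditionals given $v$ are unchanged. The gains are $O(1/\theta)$, $O(1/\theta)$ and $O(1)$.

**(3)** By Lemma 5, some left composition $Q'$ represents $U_K$ with error $O(|K|\varepsilon)$. Let it share exactly $s$, $t$ and $K$ with $Q$, and form $Q\triangleleft(Q')$. The ideal update is $[P]\triangleleft[U_K]=[P\triangleleft U_K]$, whose gain is at most $1/\theta$. □

## 4 PROGRAMS AND COMPLETENESS

A *program* starts with the constant bits 0 and 1. It builds a measure by three kinds of instruction:

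* toss a new independent fair bit;
* condition on the event $\mathrm{NAE}(a,b,c)$ that three bits are not all equal;
* balance a set of bits.

We consider only programs in which all instructions are defined. A program is *simple* if it balances only single bits.

Programs can evaluate Boolean circuits. Toss $c$, and condition on $\mathrm{NAE}(a,c,0)$, $\mathrm{NAE}(b,c,0)$ and $\mathrm{NAE}(a,b,c)$. The only surviving value is $c=\neg(a\wedge b)$, so the measure of the old bits is unchanged. Conditioning on $\mathrm{NAE}(a,0,0)$ is conditioning on $a=1$.

**Theorem 2.** Let $T$ not be a product. Given a program with resulting measure $P$, a bit $r$, and an integer $h$ in unary, one can construct in polynomial time an expression $Q$ in copies of $T$, together with $s,t,x,y,A$, such that

$$Q(s=x,t=y)\ge\tau,\qquad\big|Q(r\in A\mid s=x,t=y)-P(r=1)\big|\le2^{-h}.$$

For a simple program, $Q$ is a left composition. In general, it is a left composition of copies and of bracketed left compositions.

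*Proof.*
Let the program have $\ell$ instructions. Each multiplies the probability of a surviving configuration by at least $2^{-\ell}$. So all positive probabilities are at least $2^{-\ell^2}$.

Replace each conditioning by $N$ repulsions of each of its three pairs. Up to normalization, this multiplies by 1 where the condition holds and by $4^{-N}$ elsewhere. By Lemma 1, with $K=\emptyset$ for a normalization, each original instruction changes the distance $\eta$ between the two measures to at most $2^{\ell^2+1}(\eta+4^{-N})$. A polynomial $N$ therefore makes the final distance at most $2^{-h-1}$.

The modified program has polynomial length $\ell'$. At every stage, all configurations of its nonconstant bits have probability at least $2^{-\ell'^2}$. Start with $E(s,t)$, and translate the instructions by Lemmas 5 and 7. The final error is at most $2^{O(\ell'^3)}\varepsilon$.

Take the sector of mass $\Omega(\varepsilon)$ supplied by Lemma 6. By (5), its conditional is accurate to within $2^{O(\ell'^3)-m}$. This is at most $2^{-h-1}$ for a polynomial $m$.

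Now return from twin classes to the original alphabet. Let $x,y$ be members of the two classes that name this sector, and let $A$ be the class of $y$. By (3), the conditional probability is preserved. Replace each copy of $S$ by its gadget from Lemma 3.

Finally, append one copy of $T$ on $s,t$ and private variables. This leaves all conditionals given $(s,t)$ unchanged, and gives every value of $(s,t)$ probability at least $\tau$. □

Balancing is more powerful than conditioning because its weights depend on the current measure. The following procedure uses this to magnify a bias.

**Procedure**

Let $K$ be a uniformly distributed set of bits, possibly empty, and let $z\notin K$ be a bit.

1. Compute $\sigma$ as the conjunction of two new fair bits, and compute $z'=z\oplus\sigma$.
2. Balance $K\cup\{z'\}$.
3. Condition on $\sigma=1$.
4. Balance $K$, if it is nonempty. ◇

**Lemma 8.** After the Procedure, $K$ is uniform, and the conditional of the old bits given $K$ and $z$ is unchanged. For each value of $K$, the conditional odds $\omega$ of either value of $z$ become

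$$g(\omega)=\omega\,\frac{3\omega+1}{\omega+3},\qquad g(\infty)=\infty .$$

For $\omega\ge1$ we have $g(\omega)-1\ge\frac32(\omega-1)$.

*Proof.*
The measure of the old bits is multiplied by a positive function of $K$ and $z$. Together with step 4, this gives the first assertion.

Fix a value of $K$, and let $p,q$ be the conditional probabilities of $z=1$ and $z=0$. Those of $z'=1$ and $z'=0$ are $(3p+q)/4$ and $(p+3q)/4$. Step 2 divides by these numbers, and step 3 forces $z'=1-z$. So the two values of $z$ receive weights proportional to $p/(p+3q)$ and $q/(3p+q)$.

Finally, $g(\omega)-1=3(\omega-1)(\omega+1)/(\omega+3)$. □

**Theorem 3.** Let $T$ be a strictly positive rational measure on $D^k$. If $T$ is the product of its one-dimensional marginals, then LEFT$(T)$ and BRACKET$(T)$ are solvable in polynomial time. Otherwise

1. LEFT$(T)$ is $\mathrm P^{\#\mathrm P}$-complete, and
2. BRACKET$(T)$ is PSPACE-complete, even without nested brackets.

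*Proof.*
If $P$ and $Q$ are products, then so is $P\triangleright Q$, and the common variables take their marginals from $P$. This settles the product case.

In the other case, Theorem 1 gives the upper bounds. By Theorem 2, it remains to construct programs whose output bit is correct with probability at least $1-\delta/2$. In part 1 the program must be simple.

**(1)** Consider a polynomial-time machine with a PP oracle, on a given input. By standard padding, its computation is described by polynomial-size circuits

$$C_i(z_1,\dots,z_{i-1};w),\qquad i=1,\dots,\ell,\quad w\in\{0,1\}^\ell .$$

When the earlier oracle answers are substituted for $z_1,\dots,z_{i-1}$, the $i$-th answer is the value that $C_i$ takes on a strict majority of the $w$. The last answer is the machine's output. We may take $\ell$ so large that $2^{-3\ell}\le\delta/2$.

At stage $i$, toss a new $w$ and compute $z_i=C_i(z_1,\dots,z_{i-1};w)$. Then apply the Procedure $10\ell$ times to $z_i$, with $K=\emptyset$. Let $e_i$ be the probability, after this stage, that one of $z_1,\dots,z_i$ is wrong. We have $e_0=0$.

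Suppose that $e_{i-1}\le2^{-\ell-1}$. Before the Procedure is applied, $z_i$ is then correct with probability at least $\frac12+2^{-\ell-1}$, so its odds satisfy $\omega-1\ge2^{-\ell}$. By Lemma 8, it is afterwards wrong with probability at most $2^\ell(2/3)^{10\ell}\le2^{-4\ell}$.

Given that $z_i$ is correct, the probability of an earlier mistake is at most $2e_{i-1}$, and the Procedure does not change it. Hence

$$e_i\le2e_{i-1}+2^{-4\ell}.$$

By induction $e_i\le(2^i-1)2^{-4\ell}\le2^{-3\ell}$, which also justifies the supposition. So $z_\ell$ is the required output.

**(2)** Consider a quantified Boolean formula with variables $\xi_1,\dots,\xi_\ell$, quantified in this order. Let $\varphi_i(\xi_1,\dots,\xi_i)$ be the truth value of the part that follows the first $i$ quantifiers. For $i=\ell,\dots,0$ we maintain two properties:

* the bits $\xi_1,\dots,\xi_i$ are uniform;
* given any value of them, a bit $z_i$ equals $\varphi_i$ with probability at least $0.99$.

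Initially, toss all the $\xi_j$ and compute $z_\ell=\varphi_\ell$.

Given $\xi_1,\dots,\xi_{i-1}$, the probability of $z_i=1$ is within $0.01$ of $0$, $\frac12$ or $1$, according as zero, one or two values of $\xi_i$ make $\varphi_i$ true. Let $\sigma$ be the conjunction of two new fair bits.

* If $\xi_i$ is existential, put $z_{i-1}=z_i\vee\sigma$. The three numbers become $\frac14,\frac58,1$.
* If $\xi_i$ is universal, put $z_{i-1}=z_i\wedge\neg\sigma$. They become $0,\frac38,\frac34$.

In either case $z_{i-1}=\varphi_{i-1}$ with conditional probability at least $0.6$. By Lemma 8, a constant number of applications of the Procedure, with $K=\{\xi_1,\dots,\xi_{i-1}\}$, restores both properties. A constant number of further applications makes $z_0$ correct with probability at least $1-\delta/2$. □

Exact inference in Bayesian networks is #P-hard (Roth 1996). Approximate inference is NP-hard when the evidence may be very improbable (Dagum, Luby 1993). The latter problem is nevertheless solvable in randomized polynomial time with an NP oracle, by approximate counting (Stockmeyer 1985). Theorem 3 separates left composition from it.

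**Corollary 1.** Let $T$ not be a product, and suppose that the polynomial hierarchy does not collapse. There is a constant $\gamma>0$ such that no randomized polynomial-time algorithm, even with an oracle from the hierarchy, does any of the following for all left compositions $Q$ of copies of $T$:

1. estimate the probabilities of events on three variables to within $\gamma$;
2. sample from a measure within distance $\gamma$ of $Q$;
3. output a Bayesian network, with hidden variables and evidence allowed, whose posterior on the variables of $Q$ is within distance $\gamma$ of $Q$.

*Proof.*
For small $\gamma$, each of these solves LEFT$(T)$, the third by means of approximate counting. By Theorem 3, $\mathrm P^{\#\mathrm P}$ would then lie in a fixed level of the hierarchy. By Toda's theorem, the hierarchy would collapse. □

Our gadgets update some sets of variables repeatedly. For the measures of the Example, a single sweep is enough.

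**Corollary 2.** For each rational $0<\rho<1$, LEFT$(T_\rho)$ remains $\mathrm P^{\#\mathrm P}$-complete when no pair of variables is updated twice.

*Proof.*
All the measures involved are invariant under a global change of sign, so their one-dimensional marginals are uniform. Let $u'$ be a new uniform variable. Update $N$ times by

$$T_\rho(u,a),\quad T_\rho(a,b),\quad T_\rho(b,u'),$$

with new $a,b$ each time.

Let $\mu\ge0$ be the current correlation of $u$ and $u'$. After the first two updates, that of $b$ and $u'$ is $\rho^2\mu$. The third update multiplies the measure by a constant times $1+\lambda bu'$, where

$$\lambda=\frac{\rho-\rho^2\mu}{1-\rho^3\mu}\ge\rho(1-\rho).$$

Summing out $a,b$ leaves the factor $1+\rho^2\lambda uu'$. Thus the measure of the old variables is unchanged, and $u'\ne u$ has probability exponentially small in $N$.

In a sequence of length $n$, replace each $T_\rho(u,v)$ by this construction followed by $T_\rho(u',v)$. No pair is now repeated. If $u'$ were an exact duplicate of $u$, the result would be unchanged, and every gain would be $2^{O(n)}$. By Lemma 1, a polynomial $N$ makes the total error smaller than any fixed constant. Apply this to the instances of Theorem 3, constructed for $\delta/2$. □

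## 5 CONCLUSIONS

Jiroušek (1997) conjectured, informally, that perfect sequences are the models admitting effective computation. A perfect sequence can always be sampled. Theorem 3 shows that no choice of a strictly positive building block, short of a product measure, can take the place of perfectness. By the Example, neither consistency nor weak dependence helps. Structural restrictions can still help: Theorem 1 gives one, and conditions for exact fitting in one cycle are studied in (Coons, Langer, Ruddy 2022).

For symmetric positive matrices, the same line between product and non-product governs the *exact* computation of partition functions (Bulatov, Grohe 2005). Under left composition it governs constant-error approximation. By contrast, multiplying copies of $T_\rho$ gives a ferromagnetic Ising model, whose partition function can be approximated efficiently (Jerrum, Sinclair 1993).

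A Jeffrey update is equivalent to virtual evidence whose weights are computed from the current marginal (Chan, Darwiche 2005). Corollary 1 shows that, over a sequence of updates, approximate counting cannot supply these weights accurately enough, unless the hierarchy collapses.

The idea of solving counting problems by repeatedly magnifying an exponentially small bias comes from nonlinear and postselected quantum computation (Abrams, Lloyd 1998; Aaronson 2005). Enforcing a not-all-equal condition by a triangle is the usual reduction to maximum cut. What is added here is that ordinary Jeffrey updates magnify a bias, and that every positive dependent measure can carry out the whole construction.

The hardness belongs to the iterates of proportional fitting. Complete a sequence from Corollary 2 by all the remaining pairs, and repeat it cyclically. By Csiszár's theorem and sign symmetry, every three-dimensional marginal converges to $(1+\rho(xy+yz+zx))/8$. Yet the first sweep passes through a measure that is $\mathrm P^{\#\mathrm P}$-hard to approximate. The simplex method shows a similar contrast between its path and its result (Fearnley, Savani 2015).

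Two questions remain open. We have not classified measures $T$ with zeros. Also, for a general $T$ our sequences may contain mutually inconsistent copies, and we do not know whether consistent ones always suffice.
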